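\documentclass[10pt,fleqn]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\newcommand{\bma}{\begin{bmatrix}}
\newcommand{\ema}{\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf The minimal number of gyrators in nonlinear monotone
port-Hamiltonian DAE systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

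\begin{document}
\maketitle

\begin{abstract}
A linear maximally monotone relation with $n$ ports can be decomposed into a
Dirac structure and a reciprocal resistive structure, using at most
$\lfloor n/2\rfloor$ gyrators. This paper determines the corresponding number for
nonlinear maximally monotone relations, where the Dirac structure is constant and
the resistive structure is given by a convex function of any finite number of
variables. For every $n\geq 2$ this number is $n$. Sufficiency follows from
Fitzpatrick's representation of monotone operators. The main result is that $n$
gyrators are necessary on an open and dense set of relations, which contains
strongly monotone polynomial maps. Hence $n-1$ gyrators do not suffice even
approximately. A rank formula for the minimal number of gyrators of each
individual relation is also given, together with coordinate representations and
a bound for steady-state relations.
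\end{abstract}

\section{Introduction}
In port-based modeling a physical system is assembled from energy-storing
elements, resistive elements, and a power-conserving interconnection, formalized
as a Dirac structure; see e.g. \cite{SchJ14}. Resistive elements that derive from
a potential are reciprocal, and so are Kirchhoff's laws and ideal transformers.
Nonreciprocal coupling is provided by the \emph{gyrators} \cite{Tel48} inside the
Dirac structure. How many gyrators a given system requires is a classical
question of network synthesis. See \cite{Oon72} for linear networks, and
\cite{ChuL73} for early work on the decomposition of nonlinear multiports.

A more abstract description merges interconnection and dissipation into one
maximally monotone relation. It underlies the incrementally port-Hamiltonian
systems of Camlibel and van der Schaft \cite{CamS23}; see also \cite{MehS26} for
nonlinear systems of differential-algebraic equations (DAE systems). Van der
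Schaft and Mehrmann \cite{SchM23} proved that in the linear case the two
descriptions are equivalent. Their proof splits a monotone $n\times n$ matrix
into its symmetric and skew-symmetric parts, and therefore uses at most
$\lfloor n/2\rfloor$ gyrators. A nonlinear monotone map is in general not the sum
of a skew-symmetric linear map and a gradient \cite{BorW07}. On the other hand,
by the work of Krauss \cite{Kra85} and Fitzpatrick \cite{Fit88} it can be encoded
by a saddle function, respectively a convex function, of $2n$ variables; see also
\cite{Gho08}. As we will see, Fitzpatrick's representation can be read as a
decomposition with $n$ gyrators. This leaves a gap of a factor two, since the
skew-symmetric part of the Jacobian never accounts for more than
$\lfloor n/2\rfloor$ gyrators. We are not aware of an earlier lower bound beyond
this linear one.

The present paper closes the gap. Throughout, Dirac structures are constant, and
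resistive structures are subdifferentials of convex functions, possibly
nonsmooth, of any finite number of variables. The main result
(Theorem~\ref{thm:main}) states that for every $n\geq 2$ the maximally monotone
relations that need $n$ gyrators form an \emph{open and dense} set, containing
strongly monotone polynomial maps. The obstruction is global: for such a map
$\lfloor n/2\rfloor$ gyrators suffice near almost every operating point, and
$n-1$ suffice near every operating point. The proof rests on a characterization
of the minimal number of gyrators as a minimal rank, and on the construction of
finite monotone sets for which this rank is as large as possible. Furthermore, we
obtain a DAE representation with the generically minimal number of multipliers,
and show that additional energy storage does not lower the number of gyrators
needed for a given steady-state relation.

\medskip
\noindent
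{\bf Notation} Flow, effort and state spaces are real and finite-dimensional, and
$\mR^n$ is identified with its dual. On every space $\mR^{2g}$ we write
\[
J:=\bma 0&-I_g\\ I_g&0\ema,\qquad \omega(z,z'):=2z^\top Jz',
\]
the size being clear from the context. The orthogonal companion of a subspace
$\cC$ with respect to $\omega$ is denoted by $\cC^\omega$. A subspace is
\emph{isotropic} for a bilinear form if the form is zero on it. Smooth means
$C^\infty$.

\section{Port-Hamiltonian DAE systems defined by Dirac and convex resistive
structures}
In this section we fix the class of decompositions and explain how their
gyrators are counted.

Let $\F=\mR^n$ and $\E=\F^*$; we call $n$ the number of \emph{ports}. For
$\xi=(f,e)$ and $\xi'=(f',e')$ in $\F\times\E$ put
\[
\langle \xi,\xi'\rangle_\pm:=e^\top f'\pm e'^\top f,\qquad
q(\xi,\xi'):=(e-e')^\top(f-f').
\]
Thus $q$ is the incremental power, while $\langle\cdot,\cdot\rangle_-$ measures
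nonreciprocity.

\begin{definition}
A \emph{Dirac structure} is an $n$-dimensional subspace of $\F\times\E$ that is
isotropic for $\langle\cdot,\cdot\rangle_+$. A nonempty set
$\Sigma\subset\F\times\E$ is \emph{monotone} if $q\geq0$ on
$\Sigma\times\Sigma$, and a \emph{maximally monotone relation} if in addition no
larger set is monotone. A \emph{resistive structure} is a set
\[
\R=\{(f_R,e_R)\in\F_R\times\E_R\mid f_R\in\partial\phi(e_R)\},
\]
where $\phi:\E_R\to(-\infty,\infty]$ is proper, lower semicontinuous and convex.
\end{definition}

The linear resistive structures are the nonnegative Lagrange structures of
\cite{SchM23}. Nonlinear examples are ideal diodes and Coulomb friction. Finite
products of resistive structures are again resistive structures. If
$(0,0)\in\R$ then $e_R^\top f_R\geq0$ on $\R$. We do not require $(0,0)\in\R$, so
constant sources are included.

The \emph{composition} of a Dirac structure
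$\D\subset\F\times\E\times\F_R\times\E_R$ with $\R$ is
\[
\D\circ\R:=\{(f,e)\mid\mbox{there exists }(f_R,e_R)\in\R
\mbox{ s.t. }(f,e,-f_R,e_R)\in\D\}.
\]
If $\xi,\xi'\in\D\circ\R$ correspond to $\rho,\rho'\in\R$, then linearity and
power conservation of $\D$ give
\bq
\label{eq:balance}
q(\xi,\xi')=q(\rho,\rho')\geq0 .
\eq
Hence $\D\circ\R$ is monotone.

\begin{definition}
Let $\cL\subset\X\times\X^*$ be a Lagrangian submanifold (energy storage) and let
$\M\subset\X\times\X^*\times\F_P\times\E_P$ be a maximally monotone relation. The
port-Hamiltonian DAE system $(\M,\cL)$ is given by
\[
(-\dot x,e,f_P,e_P)\in\M,\qquad (x,e)\in\cL .
\]
The system $(\D,\cL,\R)$ is given by the same conditions with $\D\circ\R$ in
place of $\M$.
\end{definition}

Here $\M$ has $n=\dim\X+\dim\F_P$ ports. Until Section~\ref{sec:coor} there is no
need to distinguish between storage ports and external ports.

\begin{definition}
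A Dirac structure $\D$ \emph{has $g$ gyrators} if the restriction of
$\langle\cdot,\cdot\rangle_-$ to $\D$ has rank $2g$.
\end{definition}

\begin{remark}
This agrees with the count in a network. A bank of $g$ unit gyrators is the Dirac
structure $\{(Jz,z)\mid z\in\mR^{2g}\}$, on which
$\langle\cdot,\cdot\rangle_-$ equals $\omega$. Kirchhoff's laws and transformers
define Dirac structures of the form $\E_1^\perp\times\E_1$, on which
$\langle\cdot,\cdot\rangle_-$ is zero. Thus a network of these elements with $g$
gyrators gives rank at most $2g$. Conversely, any Dirac structure can be written
as $\{(f,e)\mid e\in\E_1,\ f-J_0e\in\E_1^\perp\}$ with $J_0$ skew-symmetric; cf.
\cite{SchM23}. If the rank is $2g$ we may take $J_0=C^\top JC$, where $C$ has
$2g$ rows. This is a transformer network terminated by $g$ gyrators.
\end{remark}

\section{The gyrator number of a monotone relation}
Neither the potential $\phi$ nor the number of its variables is known in advance.
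Both can be eliminated from the problem as follows.

\begin{definition}
The \emph{gyrator number} $\gamma(\Sigma)$ of a monotone set $\Sigma$ is the
smallest $g$ for which there exist maps $z:\Sigma\to\mR^{2g}$ and
$\tau:\Sigma\to\mR$ such that
\bq
\label{eq:lift}
\big|\langle\xi,\xi'\rangle_- -\omega(z(\xi),z(\xi'))-\tau(\xi')+\tau(\xi)\big|
\leq q(\xi,\xi')\quad\mbox{for all }\xi,\xi'\in\Sigma .
\eq
No regularity of $z$ and $\tau$ is required.
\end{definition}

\begin{proposition}
\label{prop:char}
A monotone set $\Sigma$ is contained in a composition $\D\circ\R$, where $\D$ has
at most $g$ gyrators, if and only if $\gamma(\Sigma)\leq g$. If $\Sigma$ is
maximally monotone, any such inclusion is an equality.
\end{proposition}
\begin{proof}
Let $\rho=(f_R,e_R)$, $\rho'=(f_R',e_R')$ and $c,c'\in\mR$ be arbitrary, and put
$\tau=e_R^\top f_R-2c$, and likewise $\tau'$. Expanding both sides shows that
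\bq
\label{eq:identity}
2\big(c'-c-f_R^\top(e_R'-e_R)\big)
=q(\rho,\rho')+\langle\rho,\rho'\rangle_- -\tau'+\tau .
\eq

Suppose $\Sigma\subset\D\circ\R$. For each $\xi\in\Sigma$ choose a corresponding
$\rho\in\R$. Since $\langle\cdot,\cdot\rangle_-$ has rank at most $2g$ on $\D$, it
is the pull-back of $\omega$ by a linear map $\D\to\mR^{2g}$. Let $z(\xi)$ be the
image of $(f,e,-f_R,e_R)$ under this map. Then
\bq
\label{eq:recip}
\langle\xi,\xi'\rangle_- -\langle\rho,\rho'\rangle_-=\omega(z(\xi),z(\xi')).
\eq
For $c=\phi(e_R)$ and $c'=\phi(e_R')$ the left-hand side of \eqref{eq:identity}
is nonnegative. Substituting \eqref{eq:balance} and \eqref{eq:recip}, and also
interchanging $\xi$ and $\xi'$, we obtain \eqref{eq:lift}.

Conversely, let $z,\tau$ satisfy \eqref{eq:lift}. Let $\D$ consist of all
$(f,e,-f_R,e_R)$ with
\bq
\label{eq:Dg}
e_R=(e,z),\quad f_R=(f,-Jz)\quad\mbox{for some }z\in\mR^{2g}.
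\eq
This subspace is power-conserving, and its dimension $2n+2g$ equals its number of
ports. So it is a Dirac structure. On $\D$ the form
$\langle\cdot,\cdot\rangle_-$ equals $\omega(z,z')$, so $\D$ has $g$ gyrators.
For $\xi\in\Sigma$ define $\rho=(f_R(\xi),e_R(\xi))$ by \eqref{eq:Dg} with
$z=z(\xi)$, and put $c(\xi)=\frac12(e_R^\top f_R-\tau(\xi))$. Then
$q(\rho,\rho')=q(\xi,\xi')$ and \eqref{eq:recip} holds, so the right-hand side of
\eqref{eq:identity} is nonnegative. As in Rockafellar's construction \cite{Roc66}
define
\[
\phi(y):=\sup_{\xi\in\Sigma}\big(c(\xi)+f_R(\xi)^\top(y-e_R(\xi))\big).
\]
By \eqref{eq:identity} the supremum at $y=e_R(\xi')$ is attained for $\xi=\xi'$.
Hence $\phi$ is proper, lower semicontinuous and convex, with
$f_R(\xi')\in\partial\phi(e_R(\xi'))$. Thus $\Sigma\subset\D\circ\R$. The last
assertion holds because $\D\circ\R$ is monotone.
\end{proof}

For $z(\xi)=\xi/\sqrt2$ and $\tau=0$ the left-hand side of \eqref{eq:lift} is
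zero. This extends the equivalence result of \cite{SchM23} to the nonlinear case.

\begin{corollary}
\label{cor:upper}
Every monotone set with $n$ ports satisfies $\gamma(\Sigma)\leq n$. Hence every
system $(\M,\cL)$ is a system $(\D,\cL,\R)$ with at most $n$ gyrators.
\end{corollary}

\begin{remark}
For this choice of $z,\tau$ the function $\phi$ is, up to a linear substitution
and a constant factor, the Fitzpatrick function \cite{Fit88}; see
Section~\ref{sec:coor}. Corollary~\ref{cor:upper} is thus a network reading of a
known result. The passage from a representation with hidden variables to a rank
condition, completed in the next lemma, is similar in spirit to the factorization
theorems for lifts of convex sets \cite{GouPT13}.
\end{remark}

Call a skew-symmetric kernel $A:\Sigma\times\Sigma\to\mR$ \emph{admissible} if
$|\langle\xi,\xi'\rangle_- -A(\xi,\xi')|\leq q(\xi,\xi')$ for all $\xi,\xi'$. Fix
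$\xi_0\in\Sigma$ and put
\[
A_0(\xi,\xi'):=A(\xi_0,\xi)+A(\xi,\xi')+A(\xi',\xi_0).
\]
The rank of a kernel is the supremum of the ranks of its finite submatrices.

\begin{lemma}
\label{lem:basic}
Let $\Sigma$ be a monotone set.
\begin{enumerate}
\item[(a)] $2\gamma(\Sigma)=\min\{\rank A_0\mid A\mbox{ admissible}\}$.
\item[(b)] The gyrator number does not increase on passing to a subset, and
$\gamma(\bar\xi+\delta\Sigma)=\gamma(\Sigma)$ for all $\bar\xi\in\F\times\E$ and
$\delta>0$.
\item[(c)] Let $\Sigma_j$ be monotone sets with $\gamma(\Sigma_j)\leq g$. If
every $\xi\in\Sigma$ is the limit of a sequence $\xi^{(j)}\in\Sigma_j$, then
$\gamma(\Sigma)\leq g$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given \eqref{eq:lift}, the kernel
$A=\omega(z(\xi),z(\xi'))+\tau(\xi')-\tau(\xi)$ is admissible, and
$A_0=\omega(z(\xi)-z(\xi_0),z(\xi')-z(\xi_0))$ has rank at most $2g$. Conversely,
a skew-symmetric kernel $A_0$ of rank $2g$ defines a skew-symmetric form on the
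finite formal linear combinations of points of $\Sigma$, whose radical has
codimension $2g$. Passing to the quotient gives $A_0=\omega(z(\xi),z(\xi'))$ with
$z:\Sigma\to\mR^{2g}$. Then \eqref{eq:lift} holds with $\tau=A(\xi_0,\cdot)$.

(b) For a subset restrict $z$ and $\tau$. A translation leaves $q$ unchanged, and
its effect on $\langle\cdot,\cdot\rangle_-$ can be absorbed in $\tau$. For a
dilation replace $z,\tau$ by $\delta z,\delta^2\tau$.

(c) Take admissible kernels $A^{(j)}$ on $\Sigma_j$ obtained from
\eqref{eq:lift}. For fixed $\xi,\xi'\in\Sigma$ the numbers
$A^{(j)}(\xi^{(j)},\xi'^{(j)})$ are bounded, by admissibility. By Tychonoff's
theorem these kernels on $\Sigma$ have a cluster point $A$ for pointwise
convergence. It is admissible, and $\rank A_0\leq2g$ because vanishing of minors
is preserved in the limit.
\end{proof}

We first determine what can be seen from the linearization.

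\begin{proposition}
\label{prop:local}
\begin{enumerate}
\item[(a)] If a monotone set $\Sigma$ contains a smooth submanifold with a
tangent space on which $\langle\cdot,\cdot\rangle_-$ has rank $2r$, then
$\gamma(\Sigma)\geq r$.
\item[(b)] For a linear maximally monotone relation $\M$ the number $2\gamma(\M)$
is the rank of $\langle\cdot,\cdot\rangle_-$ on $\M$. In particular
$\gamma(\M)\leq\lfloor n/2\rfloor$.
\item[(c)] Let $F:\E\to\F$ be smooth with $DF(e_0)+DF(e_0)^\top>0$, and let
$\Sigma$ be its graph over a sufficiently small ball around $e_0$. Then
$\gamma(\Sigma)\leq n-1$. If $DF-DF^\top$ has constant rank $2r$ near $e_0$, then
$\gamma(\Sigma)=r$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $r\geq1$. There is a smooth map $\xi$ from a $2r$-dimensional cube $Z$
into $\Sigma$ such that the pull-back $\alpha$ of the two-form
$\langle\cdot,\cdot\rangle_-$ satisfies $\int_Z\alpha^r\neq0$. Suppose that
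\eqref{eq:lift} holds with $g<r$. Take the standard triangulation of $Z$ of mesh
$h$, with piecewise linear hat functions $\mu_i$. Let $X_{ij}$ be the expression
inside the absolute value in \eqref{eq:lift}, evaluated at the images of the
vertices $i,j$. For adjacent vertices $X_{ij}=O(h^2)$. The Whitney form
\cite{Whi57}
\[
\theta_h:=\tfrac12\textstyle\sum_{i,j}X_{ij}\,\mu_i\,d\mu_j
\]
therefore satisfies $\theta_h=O(h)$ and $d\theta_h=O(1)$. Since
$\sum_i d\mu_i=0$, we have $d\theta_h=\alpha_h-\beta_h$. Here $\alpha_h$ and
$\beta_h$ are the pull-backs of $\langle\cdot,\cdot\rangle_-$ and $\omega$ by the
piecewise linear interpolants of $\xi$ and $z\circ\xi$. Now $\alpha_h\to\alpha$
uniformly, so $\beta_h=O(1)$. Moreover $\beta_h^r=0$ since $g<r$. Apply Stokes'
theorem on each simplex. The interior faces cancel, and
\[
\int_Z\alpha_h^r=\int_Z(\alpha_h^r-\beta_h^r)
=\int_{\partial Z}\theta_h\wedge\sum_{l=0}^{r-1}\alpha_h^l\wedge\beta_h^{r-1-l}
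=O(h).
\]
Letting $h\to0$ gives a contradiction.

(b) Take $\tau=0$, and let $z$ be a linear map that pulls $\omega$ back to
$\langle\cdot,\cdot\rangle_-$ on $\M$. Then use (a) and $\dim\M=n$.

(c) For $\xi(e)=(F(e),e)$ the pull-back of $\langle\cdot,\cdot\rangle_-$ is
$\alpha=\sum_i de_i\wedge dF_i$. Choose a smooth $\psi$ with
$\partial_n\psi=F_n$. Then $\alpha=\sum_{i<n}de_i\wedge d(F_i-\partial_i\psi)$,
so $\alpha=z^*\omega$ for a smooth map $z$ into $\mR^{2(n-1)}$. In the constant
rank case Darboux's theorem gives such a map, locally, into $\mR^{2r}$. In either
case the one-form $\langle\xi,d\xi\rangle_- -\omega(z,dz)$ is closed, hence
locally equal to some $d\tau$. The expression inside the absolute value in
\eqref{eq:lift} is then a smooth skew-symmetric function of $(e,e')$ whose first
derivatives vanish for $e=e'$. It is therefore $O(\|e-e'\|^3)$. Near $e_0$ we
have $q\geq\kappa\|e-e'\|^2$ for some $\kappa>0$, so \eqref{eq:lift} holds on a
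small ball. The lower bound follows from (a).
\end{proof}

By (b), nonlinear resistive structures do not save gyrators for a linear
relation. By (c), no argument that is local at a point where the symmetric part
of the Jacobian is positive definite can show that $n$ gyrators are needed.

\section{Maximally monotone relations requiring $n$ gyrators}
We now construct finite monotone sets with gyrator number $n$. They contain many
pairs of points with $q=0$, for which \eqref{eq:lift} becomes an equation.

Adding \eqref{eq:lift} around a triangle $\xi_0,\xi_1,\xi_2$ eliminates $\tau$.
With $z_i=z(\xi_i)$ this gives
\bq
\label{eq:triangle}
\begin{array}{l}
\big|\langle\xi_1-\xi_0,\xi_2-\xi_0\rangle_- -\omega(z_1-z_0,z_2-z_0)\big|\\[2mm]
\qquad\leq q(\xi_0,\xi_1)+q(\xi_1,\xi_2)+q(\xi_2,\xi_0).
\end{array}
\eq
Our sets are assembled from two gyrator banks of opposite orientation. For $N=2k$
and $u,v\in\mR^N$ put
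\[
\xi_+(u):=(Ju,u),\qquad \xi_-(v):=(-Jv,v).
\]
On each bank $q$ is zero, and a direct computation yields
\bq
\label{eq:banks}
\begin{array}{ll}
\langle\xi_+(u),\xi_+(u')\rangle_-=\omega(u,u'),\quad&
\langle\xi_+(u),\xi_-(v)\rangle_-=0,\\[2mm]
\langle\xi_-(v),\xi_-(v')\rangle_-=-\omega(v,v'),\quad&
q(\xi_+(u),\xi_-(v))=\omega(u,v).
\end{array}
\eq

\subsection{Three or more ports}
Let $U,V\subset\mR^N$ be finite sets, with $N=2k$. A linearly independent tuple
$(u_1,\dots,u_k)\in U^k$, with span $\cC$, is called a \emph{contact} if
$\cC^\omega$ is spanned by elements of $V$. Denote by $\mathcal P$ the
finite-dimensional space of real polynomials on $(\mR^N)^k$ that are homogeneous
of degree two in each of the $k$ vector arguments. The key observation is that
saving a gyrator forces all contacts to satisfy one algebraic equation.

\begin{lemma}
\label{lem:key}
Let each of $U,V$ span $\mR^N$. Suppose that the maps $\zeta_+:U\to\mR^{2r}$ and
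$\zeta_-:V\to\mR^{2r}$ satisfy, for all $u,u'\in U$ and $v,v'\in V$,
\bq
\label{eq:zeta}
\begin{array}{l}
\omega(\zeta_+(u),\zeta_+(u'))=\omega(u,u'),\qquad
\omega(\zeta_-(v),\zeta_-(v'))=-\omega(v,v'),\\[2mm]
\omega(\zeta_+(u),\zeta_-(v))=0\quad\mbox{whenever }\omega(u,v)=0 .
\end{array}
\eq
If $r<N$, then some nonzero polynomial in $\mathcal P$ vanishes at all contacts.
\end{lemma}
\begin{proof}
Let $W_+$ and $W_-$ be the spans of $\zeta_+(U)$ and $\zeta_-(V)$. If
$\sum_u c_u\zeta_+(u)=0$, then $\omega(\sum_u c_uu,u')=0$ for all $u'\in U$, and
hence $\sum_u c_uu=0$. Thus $\zeta_+(u)\mapsto u$ defines a surjective linear map
$p_+:W_+\to\mR^N$. In the same way $\zeta_-(v)\mapsto v$ defines
$p_-:W_-\to\mR^N$, and
\bq
\label{eq:p}
\omega(p_\pm w,p_\pm w')=\pm\,\omega(w,w'),\qquad w,w'\in W_\pm .
\eq

Write $W_-=S\oplus\ker p_-$. By \eqref{eq:p} the form $\omega$ is nondegenerate
on the $2k$-dimensional space $S$, and $\ker p_-$ is an isotropic subspace of the
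symplectic space $S^\omega$, which has dimension $2(r-k)$. Choose an isotropic
subspace $S_0\subset S^\omega$ of dimension $r-k$ that contains $\ker p_-$.
Replace $W_-$ by $S\oplus S_0$, and extend $p_-$ by zero on $S_0$. Then
\eqref{eq:p} remains valid, and
\bq
\label{eq:codim}
\operatorname{codim}W_-=r-k<k .
\eq
By \eqref{eq:p} the subspace
\[
\{(p_+w,p_-w)\mid w\in W_+\cap W_-\}\subset\mR^N\times\mR^N
\]
is isotropic for the symplectic form $\omega\oplus\omega$. Let $\Lambda$ be an
$N$-dimensional isotropic subspace containing it.

Consider a contact $(u_1,\dots,u_k)$ with span $\cC$. By \eqref{eq:codim} there
are numbers $c_i$, not all zero, such that $w=\sum_i c_i\zeta_+(u_i)$ lies in
$W_-$. Then $p_+w=\sum_i c_iu_i$ is a nonzero element of $\cC$. For every
$v\in V\cap\cC^\omega$ it follows from \eqref{eq:p} and \eqref{eq:zeta} that
\[
\omega(p_-w,v)=-\omega(w,\zeta_-(v))=0 .
\]
These $v$ span $\cC^\omega$, so $p_-w\in\cC$. Hence
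$\Lambda\cap(\cC\times\cC)\neq\{0\}$.

Now let $\Delta(u_1,\dots,u_k)$ be the determinant of the $2N\times2N$ matrix
whose columns are a fixed basis of $\Lambda$ and the vectors $(u_i,0),(0,u_i)$,
$i=1,\dots,k$. Then $\Delta\in\mathcal P$, and we have just shown that $\Delta$
vanishes at all contacts.

To see that $\Delta\neq0$ we use the standard fact that a positive complex
Lagrangian subspace is transversal to every real one. Explicitly, let
$\cC_0:=\ker(J-\mathrm iI)\subset\mathbb C^N$, which has dimension $k$, and
extend $\omega$ bilinearly. For $y\in\cC_0\times\cC_0$ we have
$(\omega\oplus\omega)(\bar y,y)=2\mathrm i\|y\|^2$, whereas this expression is
zero on the complexification of $\Lambda$. So these two spaces intersect
trivially, and $\Delta$ is nonzero at any basis of $\cC_0$.
\end{proof}

Next we show that monotonicity imposes no such equation. Let
$H:=\{u\in\mR^N\mid u^{(N)}=1\}$, where $u^{(i)}$ denotes the $i$-th coordinate.

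\begin{lemma}
\label{lem:contacts}
Let $N=2k\geq4$. There exist finite sets $U,V\subset H$, each spanning $\mR^N$,
such that $\omega\geq0$ on $U\times V$ and no nonzero polynomial in $\mathcal P$
vanishes at all contacts.
\end{lemma}
\begin{proof}
For $u\in H$ let $\tilde u\in\mR^{N-2}$ be obtained by deleting the coordinates
$k$ and $N$. Then
\[
\omega(u,v)=2(v^{(k)}-u^{(k)})+2\tilde u^\top J\tilde v,\qquad u,v\in H .
\]
We use the familiar lifting to a paraboloid. Since $N>2$ we can choose distinct
points $y_1,\dots,y_m\in\mR^{N-2}$, with $m\geq\dim\mathcal P$, such that the
vectors $(1,y_a,\|y_a\|^2)$ span $\mR^N$. Define $u_a^*,v_a^*\in H$ by
\[
\tilde u_a^*=y_a,\quad (u_a^*)^{(k)}=-\tfrac12\|y_a\|^2,\qquad
\tilde v_a^*=Jy_a,\quad (v_a^*)^{(k)}=\tfrac12\|y_a\|^2 .
\]
Then $\omega(u_a^*,v_b^*)=\|y_a-y_b\|^2$, and both families span $\mR^N$. Choose
open neighborhoods $O_a$ of $u_a^*$ and $O_a'$ of $v_a^*$ in $H$ so small that
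$\omega>0$ on $O_a\times O_b'$ for $a\neq b$. Shrinking them if necessary, any
set that meets every $O_a$, or every $O_a'$, spans $\mR^N$. Note that a linear
subspace that meets an open subset of $H$ is spanned by its intersection with
that subset.

Let $\mathcal T_a\subset O_a^k$ be the set of linearly independent tuples whose
span $\cC$ satisfies $\cC^\omega\cap O_a'\neq\emptyset$. It is open in $H^k$,
because $\cC^\omega$ depends continuously on the tuple and the positive multiples
of $O_a'$ form an open set. It is also nonempty. Indeed, the hyperplane
$\omega(\cdot,v_a^*)=0$ has dimension $N-1\geq k$ and contains $u_a^*$, so it
contains $k$ linearly independent points of $O_a$.

By homogeneity a nonzero polynomial in $\mathcal P$ cannot vanish on a nonempty
open subset of $H^k$. We can therefore choose one tuple from each $\mathcal T_a$
in turn, in such a way that each choice lowers the dimension of the space of
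polynomials vanishing at the chosen tuples, until this dimension is zero. Let $U$
consist of the entries of these $m$ tuples, and let $\cC_a$ be the span of the
$a$-th tuple. Choose a basis of $\cC_a^\omega$ inside $O_a'$, and let $V$ be the
union of these bases. All chosen tuples are contacts. Finally, $\omega(u,v)$ is
zero if $u\in U$ and $v\in V$ belong to the same index $a$, and positive
otherwise.
\end{proof}

\begin{proposition}
\label{prop:three}
For every $n\geq3$ there is a finite monotone set
$\Sigma\subset\mR^n\times\mR^n$ with $\gamma(\Sigma)=n$.
\end{proposition}
\begin{proof}
Let $N$ be the even number among $n$ and $n+1$, and take $U,V$ from
Lemma~\ref{lem:contacts}. By \eqref{eq:banks} the set
$\widehat\Sigma:=\xi_+(U)\cup\xi_-(V)$ is monotone. Suppose that a map
$\zeta:\widehat\Sigma\to\mR^{2r}$ satisfies
\bq
\label{eq:null}
\omega(\zeta(\xi),\zeta(\xi'))=\langle\xi,\xi'\rangle_-\quad
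\mbox{whenever }q(\xi,\xi')=0 .
\eq
By \eqref{eq:banks} the maps $\zeta_\pm=\zeta\circ\xi_\pm$ then satisfy
\eqref{eq:zeta}. Hence $r\geq N$ by Lemmas~\ref{lem:key} and~\ref{lem:contacts}.

If $n=N$, let $\Sigma:=\widehat\Sigma\cup\{0\}$. This set is monotone, since
$q(0,\xi)=0$ on $\widehat\Sigma$. Let $z,\tau$ satisfy \eqref{eq:lift} with
$g=\gamma(\Sigma)$. By \eqref{eq:triangle} with $\xi_0=0$, the map $\zeta=z-z(0)$
satisfies \eqref{eq:null}. Thus $g\geq n$.

If $n=N-1$, let $\Sigma:=\pi(\widehat\Sigma)$, where $\pi$ deletes the last flow
and the last effort coordinate. On $\widehat\Sigma$ the last effort coordinate
equals $1$, so
\[
q(\pi\xi,\pi\xi')=q(\xi,\xi'),\qquad
\langle\xi,\xi'\rangle_-=\langle\pi\xi,\pi\xi'\rangle_-+f'^{(N)}-f^{(N)} .
\]
In particular $\Sigma$ is monotone. Let $z,\tau$ satisfy \eqref{eq:lift} on
$\Sigma$ with $g=\gamma(\Sigma)$, and put $\hat\tau(\xi):=\tau(\pi\xi)+f^{(N)}$.
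Whenever $q(\xi,\xi')=0$ we obtain
\[
\langle\xi,\xi'\rangle_-=\omega(z(\pi\xi),z(\pi\xi'))+\hat\tau(\xi')-\hat\tau(\xi).
\]
The difference $\hat\tau(\xi')-\hat\tau(\xi)$ is the value of $\omega$ on the
vectors $(\hat\tau(\xi)/2,1)$ and $(\hat\tau(\xi')/2,1)$ in $\mR^2$. So
\eqref{eq:null} holds with $r=g+1$, and $g\geq N-1=n$.

In both cases equality follows from Corollary~\ref{cor:upper}.
\end{proof}

\begin{remark}
For even $n\geq4$ the set $\Sigma$ lies on the characteristic of a network of
ideal diodes, transformers and gyrators. Let $\R$ be the normal cone relation of
the polyhedral cone generated by $U$; this describes finitely many ideal diodes
behind transformers. The linear bijection
$(f_R,e_R)=(-2Jv,u)\mapsto\xi_+(u)+\xi_-(v)$ preserves power. It maps $\R$ onto a
maximally monotone relation containing $\Sigma$.
\end{remark}

\subsection{Two ports}
Lemma~\ref{lem:contacts} fails for $N=2$, since a cone in the plane has only two
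boundary rays. Instead we join four translated gyrator characteristics in a
cycle. This time we also use \eqref{eq:lift} for pairs with $q>0$.

\begin{proposition}
\label{prop:two}
There is a monotone set $\Sigma\subset\mR^2\times\mR^2$ of ten points with
$\gamma(\Sigma)=2$.
\end{proposition}
\begin{proof}
For $\sigma,\eta\in\{1,-1\}$ let $P_{\sigma\eta}$ consist of the points
\bq
\label{eq:ten}
f=(\sigma t,\ \eta(1-s)),\quad e=(\sigma s,\ \eta t),\qquad
t\in\{0,1\},\quad s\in\{0,\,1+\sigma\eta t\}.
\eq
The union $\Sigma$ of these four sets has ten points. For two points with
parameters $(\sigma,\eta,s,t)$ and $(\sigma',\eta',s',t')$ one computes
\[
q=\left\{\begin{array}{ll}
0,&\sigma'=\sigma,\ \eta'=\eta,\\[1mm]
2(st'+s't),&\sigma'=-\sigma,\ \eta'=\eta,\\[1mm]
2\big((1-s)t'+(1-s')t\big),\quad&\sigma'=\sigma,\ \eta'=-\eta,\\[1mm]
2(t+t'),&\sigma'=-\sigma,\ \eta'=-\eta .
\end{array}\right.
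\]
All four expressions are nonnegative. For the third use $1-s\geq-\sigma\eta t$
and $1-s'\geq\sigma\eta t'$. So $\Sigma$ is monotone.

Suppose that \eqref{eq:lift} holds with $z:\Sigma\to\mR^2$. On
$P=P_{\sigma\eta}$ we have $f=\kappa_PJe+(0,\eta)$, where
$\kappa_P:=-\sigma\eta$. For any three points of $P$, \eqref{eq:triangle} gives
\[
\omega(z_1-z_0,z_2-z_0)=\kappa_P\,\omega(e_1-e_0,e_2-e_0).
\]
Choose three points of $P$ with affinely independent efforts, and define the
matrix $L_P$ by $L_P(e_i-e_0)=z_i-z_0$, $i=1,2$. Then $\det L_P=\kappa_P$. For
any further point of $P$ the vector $z-z_0-L_P(e-e_0)$ is $\omega$-orthogonal to
the basis $z_1-z_0,z_2-z_0$, and hence zero. Thus on $P$ the map $z$ is an affine
function of $e$ with linear part $L_P$.

Consecutive sets in the cycle $P_{++},P_{-+},P_{--},P_{+-}$ have opposite
$\kappa$ and share a point $\xi_0$. By \eqref{eq:ten} there is a basis $u_1,u_2$
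of $\mR^2$ such that, for $i=1,2$, each of the two sets contains a point whose
effort differs from that of $\xi_0$ by $u_i$ or $-u_i$. Explicitly,
\[
\begin{array}{llll}
P_{+\eta},\ P_{-\eta}:\quad& f_0=(0,\eta),\ e_0=(0,0),\quad&u_1=(1,0),&u_2=(0,1),\\[1mm]
P_{\sigma+},\ P_{\sigma-}:& f_0=(0,0),\ e_0=(\sigma,0),&u_1=(1,0),&u_2=(1,1).
\end{array}
\]
Let $P,P'$ be such a pair, with $\kappa_P=1$ and $\kappa_{P'}=-1$, and put
$T:=L_P^{-1}L_{P'}$. Apply \eqref{eq:triangle} to $\xi_0$, the point
$\xi_0+\xi_+(\pm u_i)\in P$, and the point $\xi_0+\xi_-(\pm u_j)\in P'$. Since
$L_P$ preserves $\omega$, it follows from \eqref{eq:banks} that
\[
|\omega(u_i,Tu_j)|=|\omega(L_Pu_i,L_{P'}u_j)|\leq|\omega(u_i,u_j)|,\qquad i,j=1,2.
\]
For $i=j$ this says that $Tu_i=\lambda_iu_i$ for some $\lambda_i\in\mR$. For
$i\neq j$ it says that $|\lambda_j|\leq1$. Since $\lambda_1\lambda_2=\det T=-1$,
we conclude that $(\lambda_1,\lambda_2)=\pm(1,-1)$. Hence $T=T^{-1}=\pm T_0$ for
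pairs of the first kind, and $T=T^{-1}=\pm T_1$ for pairs of the second kind,
where
\[
T_0=\bma1&0\\0&-1\ema,\qquad T_1=\bma1&-2\\0&-1\ema .
\]
The product of the four transition matrices around the cycle is the identity.
Therefore
\[
I=\pm(T_0T_1)^2=\pm\bma1&-4\\0&1\ema,
\]
which is false. So $\gamma(\Sigma)\geq2$, and equality follows from
Corollary~\ref{cor:upper}.
\end{proof}

\subsection{The generic case}
By Minty's theorem, a monotone set $\M$ is maximal if and only if for every
$a\in\mR^n$ it contains a point $\xi_\M(a)=(f,e)$ with $f+e=a$. This point is
unique, and the map $\xi_\M$ is $1$-Lipschitz. We give the set of maximally
monotone relations the topology of pointwise convergence of the maps $\xi_\M$.
This is the usual topology of graph convergence, and it is completely metrizable;
see \cite[Chapter 12]{RocW98} and \cite{Wan13}. We arrive at the main result.

\begin{theorem}
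\label{thm:main}
Let $n\geq2$. Every maximally monotone relation with $n$ ports is the composition
of a Dirac structure having at most $n$ gyrators with a resistive structure. The
relations for which $n$ gyrators are necessary form an open and dense set. This
set contains graphs of strongly monotone polynomial maps.
\end{theorem}
\begin{proof}
The first assertion is Corollary~\ref{cor:upper}. By
Proposition~\ref{prop:char} the set in question is
$\{\M\mid\gamma(\M)=n\}$. Its complement is closed by Lemma~\ref{lem:basic}(c).
Let $\Sigma$ be a finite monotone set with $\gamma(\Sigma)=n$, as provided by
Propositions~\ref{prop:three} and~\ref{prop:two}.

To prove density, fix $\M$ and distinct points $a_1,\dots,a_l\in\mR^n$, and pick
one further point $a_0$. For $\varepsilon>0$ define
\[
\xi_i:=\big(\xi_\M(a_i)+\varepsilon(a_i,a_i)\big)/(1+2\varepsilon),\qquad
i=0,\dots,l .
\]
The flow and the effort of $\xi_i$ add up to $a_i$, and $q(\xi_i,\xi_j)>0$ for
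$i\neq j$. Hence $\{\xi_1,\dots,\xi_l\}\cup(\xi_0+\delta\Sigma)$ is monotone for
small $\delta>0$. Extend it to a maximally monotone relation $\M'$. Then
$\gamma(\M')=n$ by Lemma~\ref{lem:basic}(b). Moreover, for $i=1,\dots,l$ the
point $\xi_{\M'}(a_i)=\xi_i$ tends to $\xi_\M(a_i)$ as $\varepsilon\to0$.

For the last assertion it suffices, by Lemma~\ref{lem:basic}(c), to find strongly
monotone polynomial maps whose graphs pass arbitrarily close to all points of
$\Sigma$. Let the efforts of these points have norm less than $b$, and extend
$\Sigma$ to a maximally monotone relation $\M$. Its Yosida approximation
$\{(f,e+\varepsilon f)\mid(f,e)\in\M\}$ is the graph of a Lipschitz monotone map
on $\mR^n$. Mollify this map and add $\varepsilon e$. Then approximate the result
in the $C^1$ norm on the ball $\|e\|\leq3b$ by a polynomial map $F$, such that
$DF+DF^\top\geq\varepsilon I$ on this ball. Finally add the gradient of the
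convex polynomial $(\|e\|/2b)^{2j}$. As $j\to\infty$ this gradient tends to zero
on $\|e\|\leq b$. Its Jacobian is at least
$2j(2b)^{-2}(\|e\|/2b)^{2j-2}I$, which for large $j$ exceeds $(\|DF(e)\|+1)I$ at
all points with $\|e\|\geq3b$. The resulting polynomial map is thus strongly
monotone on $\mR^n$, and each step changes the graph near $\Sigma$ by an
arbitrarily small amount.
\end{proof}

The restriction $n\geq2$ is needed: for $n=1$ every maximally monotone relation
is a subdifferential, and no gyrator is required. Note also that, by openness,
the relations in Theorem~\ref{thm:main} that need $n$ gyrators are not even
limits of relations realized with $n-1$ gyrators.

One may try to save gyrators by a change of port variables, for instance by
interchanging some flows and efforts as in a hybrid representation. Generically
this does not help.

\begin{corollary}
Let $n\geq2$. There is a dense $G_\delta$ set of maximally monotone relations
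$\M$ such that $\gamma(T\M)=n$ for every linear map $T$ of $\F\times\E$ that
preserves $\langle\cdot,\cdot\rangle_+$.
\end{corollary}
\begin{proof}
Let $K$ be a compact set of such maps, and let $\mathcal O_K$ be the set of all
$\M$ with $\gamma(T\M)=n$ for every $T\in K$. It is open, by compactness of $K$
and Lemma~\ref{lem:basic}(c). Let $\Sigma$ be as in the preceding proof. By the
same lemma, $\gamma(TT_0^{-1}\Sigma)=n$ for all $T\in K$ near a given $T_0$. Hence
there are finitely many finite monotone sets $\Sigma_i$ such that each $T\in K$
satisfies $\gamma(T\Sigma_i)=n$ for some $i$. The density argument above, with
one further point for each $\Sigma_i$, shows that $\mathcal O_K$ is dense. Now
cover the group of all $T$ by countably many compact sets and apply Baire's
theorem.
\end{proof}

\section{Coordinate representations}
\label{sec:coor}
By \eqref{eq:Dg} every system $(\M,\cL)$ has a representation
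\[
(-\dot x,\ f_P,\ -Jz)\in\partial\phi(e,e_P,z),\qquad (x,e)\in\cL,
\]
with $\phi$ convex and $z\in\mR^{2\gamma(\M)}$, which uses the minimal number of
gyrators. With $n$ gyrators there is an explicit and smaller representation.
Define
\[
\phi_\M(e,\lambda):=\sup_{(f',e')\in\M}
\big(\tfrac12f'^\top e+e'^\top\lambda-\tfrac12e'^\top f'\big),
\qquad \lambda\in\mR^n,
\]
which is a rescaled version of the Fitzpatrick function \cite{Fit88}. It yields
the nonlinear counterpart of the representation by multipliers in \cite{SchM23}.

\begin{proposition}
Every maximally monotone relation with $n$ ports can be written as
\bq
\label{eq:aug}
\M=\Big\{(f,e)\ \Big|\ \mbox{there exists }\lambda\mbox{ s.t. }
\bma f\\0\ema\in-J_a\bma e\\\lambda\ema+\partial\phi(e,\lambda)\Big\},
\eq
with $\lambda\in\mR^n$, $J_a=J$ and $\phi=\phi_\M$. Conversely, let $n\geq2$ and
let $\M$ belong to the open and dense set of Theorem~\ref{thm:main}. Then every
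representation \eqref{eq:aug}, with $J_a$ skew-symmetric and $\phi$ proper, lower
semicontinuous and convex, has $\rank J_a\geq2n$. In particular it needs at least
$n$ multipliers.
\end{proposition}
\begin{proof}
The right-hand side of \eqref{eq:aug} equals $\D\circ\R$, where $\D$ consists of
all $(f,e,-f_R,e_R)$ with $e_R=(e,\lambda)$ and $f_R=(f,0)+J_ae_R$. This is a
Dirac structure, on which $\langle\cdot,\cdot\rangle_-$ equals
$-2e_R^\top J_ae_R'$. So it has $\frac12\rank J_a$ gyrators, which proves the
converse part.

For the first part let $\xi=(f,e)\in\M$ and $\lambda=f/2$. The expression in the
supremum defining $\phi_\M(e,\lambda)$ equals $\frac12(e^\top f-q(\xi,\xi'))$,
and is maximal for $\xi'=\xi$. Hence $(f/2,e)\in\partial\phi_\M(e,f/2)$, which is
the inclusion in \eqref{eq:aug}. Thus $\M\subset\D\circ\R$, and equality follows
from maximality.
\end{proof}

For a system without external ports, substitution of $f=-\dot x$ gives
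\[
\bma\dot x\\0\ema\in\bma0&-I\\I&0\ema\bma e\\\lambda\ema-\partial\phi_\M(e,\lambda),
\qquad (x,e)\in\cL .
\]
If $(0,0)\in\M$ then $0\in\partial\phi_\M(0)$, so the resistive structure is
energy-dissipating and $\phi_\M$ is a convex Rayleigh function.

\begin{remark}
Convexity is essential for the lower bound. Let $F:\E\to\F$ be smooth, and write
$F=\nabla\psi+(w,0)$, where $w$ has $n-1$ components. Let $\bar e$ consist of the
first $n-1$ efforts, let $\lambda\in\mR^{n-1}$, and put
\[
\phi(e,\lambda)=\psi(e)+\bar e^\top\lambda+\|\lambda-\tfrac12w(e)\|^2 .
\]
The equations $f=(\lambda,0)+\nabla_e\phi$ and $0=-\bar e+\nabla_\lambda\phi$ are
equivalent to $\lambda=\frac12w(e)$ and $f=F(e)$. Thus $n-1$ gyrators suffice for
every smooth map if nonconvex potentials are allowed. For the polynomial maps of
Theorem~\ref{thm:main}, the last gyrator is needed to keep the resistive elements
incrementally passive.
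\end{remark}

\subsection{Steady-state relations of port-Hamiltonian DAE systems}
So far the storage ports were kept fixed. At the external ports one can also
compare systems with different state spaces and different energy storage. The
\emph{steady-state relation} of $(\D,\cL,\R)$ is
\[
\Sigma_P:=\{(f_P,e_P)\mid\mbox{there exists }(x,e)\in\cL\mbox{ s.t. }
(0,e,f_P,e_P)\in\D\circ\R\}.
\]

\begin{proposition}
If $\D$ has $g$ gyrators and $\Sigma_P$ is nonempty, then $\Sigma_P$ is monotone
and $\gamma(\Sigma_P)\leq g$. In particular, let $\dim\F_P=n\geq2$ and let
$\Sigma_P$ belong to the open and dense set of Theorem~\ref{thm:main}. Then
$g\geq n$, for any state space $\X$ and any $\cL$.
\end{proposition}
\begin{proof}
For each $(f_P,e_P)\in\Sigma_P$ choose a point $(0,e,f_P,e_P)\in\D\circ\R$. Since
the storage flows are zero, the storage ports contribute neither to $q$ nor to
$\langle\cdot,\cdot\rangle_-$. Hence $\Sigma_P$ is monotone and has the same
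gyrator number as the set of chosen points. This number is at most $g$ by
Proposition~\ref{prop:char}.
\end{proof}

\section{Conclusions}
The decomposition of a maximally monotone relation into a constant Dirac
structure and a convex resistive structure remains possible in the nonlinear
case, but it needs more gyrators. For $n\geq2$ ports the worst-case number rises
from $\lfloor n/2\rfloor$ to $n$, and the worst case is the generic one. The
representation derived from the Fitzpatrick function is therefore generically
optimal in the number of gyrators. One question left open is the exact local
count for smooth strongly monotone maps near points where the rank of
$DF-DF^\top$ changes. By Proposition~\ref{prop:local} its worst-case value is at
most $n-1$.

\end{document}
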